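# Graph Recovery without Change Point Estimation: Critical Segment Lengths in High-Dimensional Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how short the segments of a piecewise constant Gaussian graphical model can be if its edges are still to be recovered. The change points are unknown, the weights change arbitrarily, and the union of the graphs has degree at most $d$. For well-conditioned models, two observations per segment suffice and one does not. Without a bound on the condition number, the threshold is exactly $d+1$. Between these thresholds there are two further transitions. For well-conditioned models whose edge strength is polynomially small in $d$, the minimax sample size is $e^{\Theta(d)}\log p$ for each fixed segment length $r\ge2$. It is $d^{\Theta(\log(2d/r))}\log p$ for $C\log d\le r\le d$, and it is polynomial in $d$ only when $r$ is proportional to $d$. The upper bounds use an identity that removes the bias from unknown change points exactly. The lower bounds hold even when the change points are known.

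**Keywords:** Graphical models, Change points, Minimal spacing, Support recovery, Minimax lower bounds.

## 1 Introduction

A Gaussian graphical model (GGM) represents the conditional dependence in $X\sim N(0,\Omega^{-1})$ by a graph on $V=\{1,\dots,p\}$. Nodes $a$ and $b$ are joined when $\omega_{ab}\neq0$, and the strength of the edge is measured by the partial correlation $\rho_{ab}=-\omega_{ab}/\sqrt{\omega_{aa}\omega_{bb}}$. We consider independent observations

$$X^t\sim N\big(0,(\Omega^t)^{-1}\big),\qquad t=1,\dots,n, \tag{1.1}$$

where $\Omega^t$ is constant on each of an unknown collection of consecutive segments, all of length at least $r$.

Wang, Liu, Zhang and Liu estimate the change points of (1.1) and then fit a nodewise Lasso on each segment. They measure sparsity through the union of the nodewise supports over all segments. If the union graph has degree $d$, their conditions require $r\gg d^2\log p$. The union graph, however, is a property of the whole sample. It might remain learnable when the segments are far too short to be located or fitted. This raises three questions.

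- **(a) Feasibility:** what is the smallest $r$ for which the union graph can be recovered?
- **(b) Sample size:** how many observations are needed at a given $r$?
- **(c) Unknown locations:** does ignorance of the change points raise the required $r$?

Pooling the data does not answer them. Let $X_1=\epsilon X_2+Z_1$ and $X_3=\epsilon X_2+Z_3$, with $X_2,Z_1,Z_3$ independent standard normal and $\epsilon=\pm1$ alternating between equally long segments. Every segment has the graph $1-2-3$. The pooled covariance has the single edge $1-3$.

Other change point methods for GGMs also need diverging segment lengths (Kolar and Xing, 2012; Gibberd and Roy, 2017; Li et al., 2023). The closest work is that of Tran et al. (2020). They recover a common graph from blockwise i.i.d. data, but their blocks are known and longer than the degree. Zhang et al. (2021) recover a support union by pooling many small samples, under assumptions that tie the precision matrices to a common one. For i.i.d. data, Misra et al. (2020) showed that a subset search needs no bound on the condition number. We know of no earlier guarantee for arbitrary weights with $r\le d$, and of no lower bound that isolates the effect of $r$.

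Our contributions are as follows.

(1) **Exact thresholds.** Recovery is possible if and only if $r\ge2$ when the eigenvalues are bounded. Without that bound, it is possible if and only if $r\ge d+1$. Both thresholds are the same for known and unknown change points.

(2) **An exponential regime.** Let the edge strength be $\kappa$ and the eigenvalues lie in $[1/M,M]$. Put $\ell=\log(1/\kappa)/\log\frac{M+1}{M-1}$. For small fixed $\kappa$, the sample size is exponential in $d$ when $r$ is below about $\ell$, and polynomial in $d$ when $r$ is above about $2\ell$.

(3) **The intermediate regime.** Above this transition we prove upper and lower bounds of the form $(2d/r)^{\Theta(\log(1/\kappa))}\log p$, up to a factor $d^5$.

Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

We use the following notation. $\mathrm{NE}_a(\Omega)$ is the set of neighbours of $a$, and $\Sigma_U$ is the covariance matrix of $X_U$. We write $[x]_B$ for $x$ clipped to $[-B,B]$, and $(w)_s=w(w-1)\cdots(w-s+1)$. Positive constants $c,C$ may change from line to line. They depend only on $M$ unless stated otherwise.

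## 2 Methodology

### 2.1 Averaging across unknown change points

**Step 1: Cancellation.** Let $h$ be a bounded function of $\nu$ observations, with $2\le\nu\le r$. Let $H(\Omega)$ be its mean under i.i.d. sampling from $N(0,\Omega^{-1})$. Read time indices modulo $n$. For $1\le l\le\nu$, let $h_{t,l}$ be $h$ evaluated at $X^t,\dots,X^{t+\nu}$ with $X^{t+l}$ omitted. Define

$$T(h)=\frac1n\sum_{t=1}^n\Big(\nu\,h_{t,\nu}-\sum_{l=1}^{\nu-1}h_{t,l}\Big). \tag{2.1}$$

Lemma A.1 shows that $\mathbb E\,T(h)=n^{-1}\sum_tH(\Omega^t)$ exactly, even if every window contains a change.

**Remark 2.1.** For $\nu=2$, (2.1) is the extrapolation from lags one and two that is used in difference-based variance estimation (Hao et al., 2023). Formula (2.1) extends it to kernels of any order, with no extra spacing.

### 2.2 Kernels and edge selection

**Step 2: Kernels.** Fix $a<b$ and sets $S\subseteq V\setminus\{a,b\}$ and $S'\subseteq V\setminus\{a\}$, each of size $d$. Put $U=\{a,b\}\cup S\cup S'$ and $D=|U|\le2d+2$.

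*Kernel I* ($\nu=2$). Take $h=\psi(x^1)\psi(x^2)$, where

$$\psi(x)=(2\pi)^{-D/2}\int_{u\in\mathbb R^U,\ \|u\|\le R}u_au_b\cos(u^\top x_U)\,du .$$

This estimates a mixed derivative of the density of $X_U$ at the origin.

*Kernel II* ($\nu=2w$, $w=\lfloor r/2\rfloor$). Let $P(\lambda)=\sum_{l\le k}P_l\lambda^l$ approximate $1/\lambda$. Put

$$\psi=\sum_{l=1}^kP_l\,u_l,\qquad u_l=\frac1{(w)_l}\sum_{t_1,\dots,t_l\le w\text{ distinct}}\Big(\prod_{i=1}^l x_U^{t_i}(x_U^{t_i})^\top\Big)_{ab}.$$

Let $\psi'$ be the same statistic computed from the other $w$ observations, and take $h=[\psi\psi']_B$. Combining such products with polynomial approximation is an idea of Kong and Valiant (2017, 2018).

*Kernel III* ($\nu=d+1$). Let $\mathrm{RSS}(S)$ be the residual sum of squares from regressing node $a$ on $S$. Take $h=[\log \mathrm{RSS}(S)-\log \mathrm{RSS}(S')]_B$.

**Step 3: Selection.** As in Misra et al. (2020), each candidate neighbourhood is challenged by a second set.

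> **Algorithm 1.** Choose one kernel and compute $T(h)$ for all $(a,b,S,S')$. Output
> $$\widehat E=\big\{\{a,b\}:\ \min_S\max_{S'}T(h)>\gamma/2\big\}.$$

The values of $R,P,B,\gamma$ are given in Appendix A.

## 3 Theoretical Properties

### 3.1 Basic Assumptions

**Assumption A.** Model (1.1) holds, and every segment has length at least $r$.

**Assumption B.** The union graph $E=\{\{a,b\}:\omega^t_{ab}\ne0\text{ for some }t\}$ has degree at most $d$, where $d\ge1$ and $p\ge(d+1)^2$.

**Assumption C.** All eigenvalues of every $\Omega^t$ lie in $[1/M,M]$, where $1<M\le\infty$. The case $M=\infty$ requires only positive definiteness.

For $0<\kappa\le1/4$, define the set of strong edges

$$E_\kappa=\Big\{\{a,b\}:\ \frac1n\sum_t(\rho^t_{ab})^2\ge\kappa^2\Big\}.$$

An estimator *succeeds* if $E_\kappa\subseteq\widehat E\subseteq E$. This is exact recovery when all edges are strong.

Let $n^*$ be the least $n_0\ge r$ with the following property: for every $n\ge n_0$, some estimator succeeds with probability at least $3/4$ under all models satisfying Assumptions A–C. Write

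$$L=\log(1/\kappa),\qquad z_M=\frac{M-1}{M+1}\quad(z_\infty=1),\qquad \ell=\frac{L}{\log(1/z_M)} .$$

### 3.2 Main Result I: Recovery of the Graph

**Theorem 3.1.** Under Assumptions A–C, Algorithm 1 succeeds with probability at least $1-1/p$ in each of the following cases.

1. Kernel I: $M<\infty$, $r\ge2$ and $n\ge C^d\kappa^{-C}\log p$.
2. Kernel II: $M<\infty$, $2\ell+C\le r\le d$ and $n\ge d^5(2d/r)^{CL}\log p$.
3. Kernel III: $r\ge d+1$ and $n\ge Cd^5L^2\kappa^{-4}\log p$, where $C$ is absolute.

None of the conditions on $r$ involves $n$ or $p$. The same statistic can date a change in the graph among frequent changes in the weights.

**Corollary 3.2.** Let $m$ be one of the sample sizes in Theorem 3.1, with $\log(np)$ in place of $\log p$ and a larger $C$. Suppose that $\omega_{ab}^t=0$ for $t\le\eta$, and that $|\rho^t_{ab}|\ge\kappa$ for $\eta<t\le\eta+m\le n$. Let $\widehat\eta$ be the first $t\ge m$ at which Algorithm 1, applied to $X^{t-m+1},\dots,X^t$, reports $\{a,b\}$. Then $\eta<\widehat\eta\le\eta+m$ with probability at least $1-1/p$.

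### 3.3 Main Result II: Lower Bounds

The next two theorems also hold when the change points are given to the statistician.

**Theorem 3.3 (Exact thresholds).** Let $\kappa\le z_M/24$. Then $n^*=\infty$ if $r=1$, and also if $M=\infty$ and $r\le d$.

**Theorem 3.4 (Cost of short segments).** Let $M<\infty$.

1. Fix $0<z<z_M$, and let $c,C$ depend on $(M,z)$. If $\kappa\le cz^r$ and $z^{2r}d\ge C$, then $n^*\ge\exp(cz^{2r}d)\log p$.
2. If $\kappa\le c$ and $L\le r\le d$, then $n^*\ge(2d/r)^{cL}\log p$.

Table 1 follows by substitution in Theorems 3.1, 3.3 and 3.4.

**Table 1.** Order of $n^*/\log p$ for $\kappa=d^{-\alpha}$, with $\alpha>0$ fixed and $d\to\infty$.

| Segment length | Fixed $M<\infty$ | $M=\infty$ |
|---|---|---|
| $r=1$ | $\infty$ | $\infty$ |
| fixed $r\ge2$ | $\exp(\Theta(d))$ | $\infty$ |
| $2\le r=o(\log d)$ | $\exp(d^{1-o(1)})$ | $\infty$ |
| $C_\alpha\log d\le r\le d$ | $d^{\Theta(\log(2d/r))}$ | $\infty$ |
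| $r=d+1$ | $d^{O(1)}$ | $d^{O(1)}$ |

The model class grows as $r$ decreases. Hence, in the setting of Table 1 with $M<\infty$ and $r\le d$, the ratio $n^*/\log p$ is polynomial in $d$ if and only if $r/d$ stays bounded away from zero.

For fixed $\kappa$ and $d\to\infty$, the ratio is exponential in $d$ when $2\le r\le(1-o(1))\ell$, and polynomial when $(2+o(1))\ell\le r\le d$. Here $o(1)$ refers to $\kappa\to0$.

**Remark 3.5 (Exact recovery).** If $\kappa\le cd^{-1/2}$, Theorem 3.4 remains true for the smaller class of models with $E_\kappa=E$. To see this, run its proof with $\sqrt2\kappa$ and double the sample by adding one final segment. On that segment, give each group of $d+1$ nodes the known precision matrix $I+c'd^{-1/2}\mathsf R$. Here $\mathsf R$ is symmetric, vanishes on the diagonal and at the pair being tested, has entries $\pm1$ elsewhere, and has norm $O(\sqrt d)$. Random signs give such a matrix. The added segment carries no information and makes every other edge strong.

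**Remark 3.6 (Idea behind Theorem 3.4(1)).** A sample of $r$ vectors in $\mathbb R^{r+1}$ cannot reveal the orientation of an orthogonal matrix that enters the covariance linearly. The orientation does, however, shift the mean of the precision matrix. We use many such orientations as invisible controls that steer $\omega_{12}$ towards either zero or a nonzero target. The leftover error forgets which target was chosen at an exponential rate.

## 4 Summary

The union graph of a piecewise constant GGM can be recovered at segment lengths that do not grow with $n$ or $p$. The sample size changes character at lengths $2$ and $d+1$, and at lengths of order $\log(1/\kappa)$ and of order $d$.

Several matters remain open. The constants in the exponents are not matched, and the exponential transition is located only within a factor of two. Algorithm 1 examines $p^{O(d)}$ sets, so the results concern information rather than computation. We report no numerical experiments.

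## References

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Gibberd, A. J. and Roy, S. (2017). Multiple changepoint estimation in high-dimensional Gaussian graphical models. arXiv:1712.05786.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*.

Hao, N., Niu, Y. S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. *Electronic Journal of Statistics* **17**.

Kolar, M. and Xing, E. P. (2012). Estimating networks with jumps. *Electronic Journal of Statistics* **6** 2069–2106.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *The Annals of Statistics* **45** 2218–2247.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

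Li, W., Wang, D. and Rinaldo, A. (2023). Divide and conquer dynamic programming: An almost linear time change point detection methodology in high dimensions. arXiv:2301.10942.

Macdonald, I. G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.

Tran, N. Q., Abramenko, O. and Jung, A. (2020). On the sample complexity of graphical model selection for non-stationary processes. arXiv:1701.04724.

Wang, X., Liu, B., Zhang, X. and Liu, Y. Efficient oracle-based estimation and inference for multiple change points in high-dimensional Gaussian graphical models. Manuscript.

Zhang, Q., Zheng, Y. and Honorio, J. (2021). Meta learning for support recovery in high-dimensional precision matrix estimation. *ICML*.

## Appendix A: Proofs of the Upper Bounds

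### A.1 Cancellation and selection

**Lemma A.1.** Suppose that $|h|\le B$, $n>\nu$, and all segments have length at least $\nu$. Then $\mathbb E\,T(h)=n^{-1}\sum_tH(\Omega^t)$. Moreover, for any independent observations,

$$\mathbb P(|T-\mathbb ET|>x)\le2\exp\{-nx^2/(18\nu^4B^2)\}.$$

*Proof.* Count the passage from time $n$ to time $1$ as a change. A window of $\nu+1$ points contains at most one change. A segment of length $n_j$ with matrix $\Omega$ contains $n_j-\nu$ complete windows, and each contributes $H(\Omega)$.

Consider the change from $\Omega$ to $\Omega'$ at the end of this segment. Let $H_i$ be the mean of $h$ when its first $i$ arguments come from $\Omega$ and the rest from $\Omega'$. For $1\le i\le\nu$, the window with $i$ points before the change contributes

$$\nu H_i-(i-1)H_{i-1}-(\nu-i)H_i=iH_i-(i-1)H_{i-1}.$$

These terms telescope to $\nu H_\nu=\nu H(\Omega)$. The segment therefore contributes $n_jH(\Omega)$ in total.

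Changing one observation changes $T$ by at most $6\nu^2B/n$. The bounded differences inequality gives the tail bound. ∎

**Lemma A.2.** Suppose the kernels are bounded by $B\ge\gamma$. Suppose also that every $\Omega$ allowed by Assumption C satisfies:

- (H1) $H(\Omega)\le\gamma/8$ whenever $\mathrm{NE}_a(\Omega)\subseteq S$;
- (H2) $H(\Omega)\ge\gamma\rho_{ab}^2/\kappa^2-\gamma/8$ whenever $\mathrm{NE}_a(\Omega)\subseteq S'$.

Then Algorithm 1 succeeds with probability at least $1-1/p$ once $n\ge C\nu^4(B/\gamma)^2d\log p$, with $C$ absolute.

*Proof.* There are at most $p^{2d+2}$ statistics. By Lemma A.1, with probability at least $1-1/p$ they all lie within $\gamma/8$ of their means.

If $\{a,b\}\notin E$, choose $S$ to contain the neighbours of $a$ in $E$. Then $T\le\gamma/4$ for all $S'$. If $\{a,b\}\in E_\kappa$, choose $S'$ to contain those neighbours. Then $T\ge3\gamma/4$ for all $S$. ∎

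### A.2 Proof of Theorem 3.1

Put $\omega_U=(\Sigma_U^{-1})_{ab}$. If $\mathrm{NE}_a(\Omega)\subseteq U$, the Schur complement formula gives $\omega_U=\omega_{ab}$. Thus $\omega_U=0$ in the case (H1), and $\omega_U^2\ge\rho_{ab}^2/M^2$ in the case (H2).

For Kernels I and II we shall verify that

$$|\mathbb E\psi-g\,\omega_U|\le g_0\kappa/(8M)\quad\text{for some }g=g(\Sigma_U)\ge g_0>0. \tag{A.1}$$

Set $\gamma=g_0^2\kappa^2/(2M^2)$. Since $(x+y)^2\ge x^2/2-y^2$, (A.1) implies (H1) and (H2) for $(\mathbb E\psi)^2$, with $\gamma/32$ in place of $\gamma/8$.

**Kernel I.** We have

$$(2\pi)^{-D/2}\int_{\mathbb R^U} u_au_b\,e^{-u^\top\Sigma_Uu/2}du=(\det\Sigma_U)^{-1/2}\omega_U .$$

The region $\|u\|>R$ contributes at most $C^De^{-R^2/(4M)}$ in absolute value. Hence (A.1) holds with $g_0=M^{-d-1}$ and $R^2=C(d+L)$.

Bounding the indicator of the ball by $e^{(R^2-\|u\|^2)/2}$ gives $|\psi|\le De^{R^2/2}$. Therefore $B/\gamma\le C^d\kappa^{-C}$, and Lemma A.2 applies.

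**Kernel II.** Let $z=z_M$. Each $\lambda\in[1/M,M]$ can be written as

$$\lambda=\frac{1+z^2-2z\cos\phi}{1-z^2},\qquad\text{and then}\qquad\frac1\lambda=1+2\sum_{j\ge1}z^j\cos j\phi. \tag{A.2}$$

Let $P$ be this series truncated at $j=k$. It is a polynomial of degree $k$ in $\lambda$, with error at most $2z^{k+1}/(1-z)$. The Chebyshev recursion gives $\sum_l|P_l|\le C^k$.

We have $\mathbb Eu_l=(\Sigma_U^l)_{ab}$. So (A.1) holds with $g=g_0=1$ and $k=\lceil\ell+C_0\rceil$, for a suitable constant $C_0$. The assumption on $r$ ensures $k\le w$.

We claim that

$$\mathbb Eu_l^2\le M^{2l}\sum_{s=0}^l\binom ls^2\frac{(D+2s)^s}{(w)_s}. \tag{A.3}$$

Expand the product of the summands for two tuples by Wick's formula. An observation that occurs in both tuples has three pairings. One stays within each matrix product, and two cross between the products.

A term is therefore specified by $s$ crossing positions in each tuple, a bijection between them, and an orientation for each crossing. It occurs for a fraction $1/(w)_s$ of the pairs of tuples. Its value is a product of two matrix entries and of one trace for each closed loop, all in powers of $\Sigma_U$ of total degree $2l$. Its absolute value is thus at most $M^{2l}D^{\#\text{loops}}$.

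Fix the crossing positions, and attach those of the first tuple from left to right. Each has at most $2s$ choices, determined by where its left index is attached. At most one choice closes a loop through the left index. The right index closes no loop, because the piece of the first product to its right still has a free or terminal end. The sum of $D^{\#\text{loops}}$ over all choices is therefore at most $(D+2s)^s$. This proves (A.3).

Since $(w)_s\ge(w/e)^s$ and $r\le d$, it follows that $\mathbb E\psi^2\le(Cd/r)^k$. Clipping changes the mean of $\psi\psi'$ by at most $(\mathbb E\psi^2)^2/B$. This is at most $\gamma/16$ for $B=16(Cd/r)^{2k}/\gamma$. Lemma A.2 and the bound $k\le CL$ give the result.

**Kernel III.** Let $\sigma^2(S)=\mathrm{Var}(X_a\mid X_S)$. With $d+1$ i.i.d. observations, $\mathrm{RSS}(S)/\sigma^2(S)\sim\chi^2_1$. Hence $h=[\Lambda+\zeta]_B$, where $\Lambda=\log\{\sigma^2(S)/\sigma^2(S')\}$ and $\zeta$ is a difference of two $\log\chi_1^2$ variables.

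We have $\mathbb E\zeta=0$, and Cauchy–Schwarz bounds $\mathbb Ee^{|\zeta|/8}$ by an absolute constant. Taking $B=CL$ therefore gives

$$\big|\mathbb E[x+\zeta]_B-x\big|\le\kappa^2/8\qquad\text{for }0\le x\le1 .$$

In the case (H1), $\Lambda\le0$. In the case (H2), $\sigma^2(S')=1/\omega_{aa}$. Also, because $b\notin S$,

$$\sigma^2(S)\ge\mathrm{Var}(X_a\mid X_{V\setminus\{a,b\}})=\frac1{\omega_{aa}(1-\rho_{ab}^2)} .$$

Thus $\Lambda\ge\rho_{ab}^2$. Clipping is monotone, so (H1) and (H2) hold with $\gamma=\kappa^2$. Lemma A.2 completes the proof. ∎

### A.3 Proof of Corollary 3.2

Within a window, only the two end segments can be shorter than $\nu$. Replace the matrix of any such segment by that of the adjacent segment. This alters fewer than $2\nu$ observations, so it changes $\mathbb ET$ by at most $12\nu^3B/m\le\gamma/8$.

Repeat the proof of Lemma A.2 with a union bound over windows. The min–max statistic is at most $3\gamma/8$ for all windows ending by $\eta$. It is at least $5\gamma/8$ for the window ending at $\eta+m$. ∎

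## Appendix B: Proofs of the Lower Bounds

### B.1 Two lemmas

For $0<z<1$ and an orthogonal matrix $O$ of order $r+1$, put

$$\Gamma(O)=\frac{(1+z^2)I-z(O+O^\top)}{1-z^2},\qquad\tau(O)=(\Gamma(O)^{-1})_{11}.$$

The eigenvalues of $\Gamma(O)$ lie in $[\frac{1-z}{1+z},\frac{1+z}{1-z}]$.

**Lemma B.1.** Draw $O$ uniformly from one of the two components $\{\det O=\pm1\}$. Then draw $r$ i.i.d. observations from $N(0,\Gamma(O))$.

1. The joint law of the observations is the same for both components.
2. The two means of $\tau(O)$ are $\bar\tau\pm\mu$ for some $\bar\tau$, where $\mu=\dfrac{2z^{r+1}}{(r+1)(1-z^2)}$.

*Proof.* (1) Given $O$, the characteristic function at $(u_1,\dots,u_r)$ depends on $O$ only through $\mathrm{tr}(OA)$, where $A=\sum_iu_iu_i^\top$. Since $A$ has rank at most $r$, some reflection $Q$ satisfies $QA=A$. The map $O\mapsto OQ$ exchanges the two uniform laws and preserves $\mathrm{tr}(OA)$.

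(2) Let $O$ be uniform on the whole group. Half the difference of the two means is $\mathbb E[\det O\cdot\tau(O)]$. By conjugation invariance and (A.2), this equals

$$\frac2{r+1}\sum_{k\ge1}z^k\,\mathbb E[\det O\cdot\mathrm{tr}\,O^k].$$

We use three facts about Schur functions of the eigenvalues of $O$ (Macdonald, 1995, Sections I.3 and VII.3).

- $\mathrm{tr}\,O^k=\sum_{j=0}^{\min(k-1,r)}(-1)^js_{(k-j,1^j)}$.
- Multiplication by $\det O$ adds one to each of the $r+1$ parts of the index.
- $\mathbb Es_\lambda=1$ if all parts of $\lambda$ are even, and $\mathbb Es_\lambda=0$ otherwise.

Only $j=r$ can contribute. Hence $\mathbb E[\det O\cdot\mathrm{tr}\,O^k]$ equals $(-1)^r$ for $k=r+1,r+3,\dots$ and vanishes otherwise. Summing over $k$ gives the claim. ∎

**Lemma B.2.** Let $\pi_0,\pi_1$ be priors on precision matrices of order $d+1$ with eigenvalues in $[1/M,M]$. Suppose that $\omega_{12}=0$ under $\pi_0$ and $|\omega_{12}|\ge M\kappa$ under $\pi_1$. Let $p_0,p_1$ be the mixture densities of $r$ observations that share one draw from the prior. If $\int\sqrt{p_0p_1}\ge e^{-\epsilon}$, then $n^*\ge c\,r\epsilon^{-1}\log p$.

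*Proof.* Form $q=\lfloor p/(d+1)\rfloor\ge2$ independent groups of $d+1$ nodes, and note that $\log q\ge\frac13\log p$. Let the remaining nodes be independent standard normal. Put $N=\lfloor(\log q)/(8\epsilon)\rfloor$. If $N=0$, the claim follows from $n^*\ge r$.

Otherwise, give each group an independent fair bit. On each of $N$ segments of length $r$, draw the matrix of each group afresh from the prior indexed by its bit. A successful estimator determines all $q$ bits.

By Le Cam's inequality, the Bayes error for one bit is at least $\frac14e^{-2N\epsilon}\ge\frac14q^{-1/4}$. The groups are independent, so all bits are found with probability at most $\exp(-q^{3/4}/4)<3/4$. Hence $n^*>Nr$. ∎

### B.2 Proof of Theorem 3.3

First let $r=1$ and $z=z_M/2$. On each segment, give nodes $1,2$ the covariance $\Gamma(O)$ with a fresh $O$. Let all other nodes be independent standard normal.

If the matrices $O$ are rotations, then $\Gamma(O)$ is diagonal and $\{1,2\}\notin E$. If they are reflections, then $|\rho_{12}|\ge z|\sin\phi|$ with $\phi$ uniform. In that case the event $\{1,2\}\notin E_\kappa$ forces $\rho_{12}^2<2\kappa^2$ on at least half of the segments. By Markov's inequality, this has probability at most $2\sqrt2\kappa/z\le1/4$.

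An estimator with uniform success probability $3/4$ would thus report the edge with probability at most $1/4$ in the first case and at least $9/16$ in the second. The two laws coincide by Lemma B.1, which is a contradiction.

Now let $M=\infty$ and $2\le r\le d$. Take a set $S$ of $r-1$ further standard normal nodes, and put $(X_1,X_2)^\top=\Theta X_S+\varepsilon$. Here $\varepsilon$ has the same $2\times2$ covariance $\Gamma(O)$ as before. The matrix $\Theta$ has i.i.d. $N(0,\sigma^2)$ entries, redrawn on each segment of length $r$. The degree is at most $r$, and $\rho_{12}$ is as before.

Condition on the $r\times(r-1)$ design matrix of a segment, which has full rank almost surely. Rotate the $r$ observations so that the last row of the design is zero. The last row of $(X_1,X_2)$ is then a single draw of $\varepsilon$, whose law is the same for both components. The other rows contain an independent nondegenerate Gaussian term of scale $\sigma$. Deleting $\varepsilon$ from those rows therefore changes the joint law by $o(1)$ in total variation as $\sigma\to\infty$.

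For any number of segments, a large $\sigma$ thus brings the two laws within total variation distance $1/4$. The same contradiction follows. ∎

### B.3 Proof of Theorem 3.4(1)

Apply Lemma B.1 with $z'=(z+z_M)/2$ in place of $z$. Then $\mu\ge c\,rz^r$ and $0\le\tau(O)\le M$. Put

$$J=\lceil M^2/\mu^2\rceil,\qquad m=\Big\lfloor\frac{d-1}{J(r+1)+1}\Big\rfloor .$$

The hypothesis gives $m\ge c\,rz^{2r}d$, so we may assume that $m/r$ exceeds a large constant. Let $\theta\le1/(2M)$ be a small constant, and set $s=\theta\mu/m$.

**Step 1: The model.** Let $y=(y_1,y_2)\sim N(0,K^{-1})$, where $K$ has unit diagonal and off-diagonal entry $\omega$. There are $m$ stages. Given $y$, stage $i$ consists of the following independent parts:

- $J$ blocks with laws $N\big(\sqrt{\theta/(mJ)}\,(y_1+y_2)e_1,\ \Gamma(O_{ij})\big)$, for $j=1,\dots,J$;
- one extra node with law $N\big(\sqrt s\,(y_1+G_iy_2),\,1\big)$.

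Unused nodes are independent standard normal. Reading off the joint precision matrix gives

$$\omega_{12}=\omega+\theta\bar\tau+s\sum_{i=1}^m(A_i+G_i),\qquad A_i=\frac1{J\mu}\sum_{j=1}^J\big(\tau(O_{ij})-\bar\tau\big).$$

**Step 2: The priors.** Start from a number $\xi_0$ and put $\xi_i=\xi_{i-1}+A_i+G_i$. Draw each $G_i$ independently from $N(0,1)$. Draw $O_{i1},\dots,O_{iJ}$ independently from the component with mean $\bar\tau-\mu$ if $\xi_{i-1}>0$, and from the other component otherwise. Finally, set $\omega=-\theta\bar\tau-s\xi_m$. Then, identically,

$$\omega_{12}=-s\xi_0 .$$

Take $\xi_0=0$ for $\pi_0$ and $\xi_0=M\kappa/s$ for $\pi_1$. By the assumption on $\kappa$, we have $\xi_0\le c_1m$ with $c_1$ as small as we wish.

Given the past, $A_i$ has mean $-1$ if $\xi_{i-1}>0$ and mean $+1$ otherwise. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $1/4$. For $\mathcal V(\xi)=e^{|\xi|/2}$, it follows that

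$$\mathbb E[\mathcal V(\xi_i)\mid\text{past}]\le e^{-1/2+5/32}\,\mathcal V(\xi_{i-1})+e^{1/2+5/32}\le\tfrac34\mathcal V(\xi_{i-1})+2. \tag{B.1}$$

Hence $\mathbb E\mathcal V(\xi_m)\le9$. The event $\mathcal G=\{|\xi_m|\le m,\ \sum_iG_i^2\le4m\}$ therefore has probability at least $1-10e^{-m/2}$.

If $|\xi_m|\le m$, then $|\omega|\le\theta M\le1/2$. On $\mathcal G$, the loadings on $y$ have squared Frobenius norm at most $C\theta$. The precision matrix is then within $C\sqrt\theta$ in operator norm of a block diagonal matrix with blocks $I$ and $\Gamma(O_{ij})^{-1}$. Since $z'<z_M$, Assumption C holds on $\mathcal G$ when $\theta$ is small. The final priors are obtained by conditioning on $\mathcal G$.

**Step 3: The starting point is forgotten.** Fix the $r$ observed values $Y=(Y_1,Y_2)\in\mathbb R^{r\times2}$ of $y$. Draw the parameters from the unconditioned prior, and generate the other nodes with $Y$ held fixed. Let $Q^Y_{\xi_0}$ be the joint law of $\xi_m$ and those nodes. We claim that if $s\|Y_2\|^2\le1$, then

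$$\mathrm{TV}(Q^Y_0,Q^Y_{\xi_0})\le3e^{-cm}. \tag{B.2}$$

By Lemma B.1, the data of stage $i$ have the same law whatever the past. We may therefore run two chains $\xi,\xi'$ on identical data.

At each stage, first draw the common data. Next draw $A_i$ and $A_i'$ from their respective conditional laws given the block data. Given the extra node, $G_i$ and $G_i'$ are normal with a common mean and with variance $(1+s\|Y_2\|^2)^{-1}\ge1/2$. Couple them so as to maximize the probability that $\xi_i=\xi_i'$. Once the chains meet, keep them together. Each chain has its correct transition law given the joint past, so each satisfies (B.1).

Put $W_i=\mathcal V(\xi_i)+\mathcal V(\xi'_i)$. If $W_{i-1}\le64$, both states lie in $[-9,9]$. By Chebyshev's inequality, $|A_i|,|A_i'|\le3$ with probability at least $1/2$. On that event, the two normal laws being coupled have means at most $24$ apart. The chains therefore meet at stage $i$ with probability at least an absolute constant $\alpha_0>0$.

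Following Hairer and Mattingly (2011), define

$$\Phi_i=(1+\alpha_0W_i/8)\,\mathbf 1\{\xi_i\ne\xi_i'\}.$$

If the chains have not yet met, then

$$\mathbb E[\Phi_i\mid\text{past}]\le1-\alpha_0\mathbf 1\{W_{i-1}\le64\}+\frac{\alpha_0}8\Big(\frac34W_{i-1}+4\Big)\le(1-c_2)\Phi_{i-1},$$

where $c_2>0$ is absolute. The last inequality follows by treating $W_{i-1}\le64$ and $W_{i-1}>64$ separately. Since $\Phi_0\le3e^{c_1m/2}$, taking $c_1\le c_2$ proves (B.2).

**Step 4: Conclusion.** Let $\varphi_\omega$ be the density of $Y$ given $\omega$. Restricted to $|\xi_m|\le m$, the mixture law of all the data is

$$dY\int_{|\xi|\le m}\varphi_{\omega(\xi)}(Y)\,Q^Y_{\xi_0}(d\xi,\cdot).$$

For $|\omega|\le1/2$, we have $\varphi_\omega\le2^r\varphi^*$, where $\varphi^*$ is the $N(0,2I_{2r})$ density. Since $1/s\ge2m$, the event $s\|Y_2\|^2>1$ has $\varphi^*$-probability at most $2^{r/2}e^{-m/4}$.

By (B.2), the two restricted laws differ by at most $C4^re^{-cm}$ in $L^1$. Passing to the priors conditioned on $\mathcal G$ adds at most $Ce^{-m/2}$. As $m/r$ is large, we obtain

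$$\int\sqrt{p_0p_1}\ge1-\mathrm{TV}(p_0,p_1)\ge1-e^{-cm}.$$

Lemma B.2 completes the proof. ∎

### B.4 Proof of Theorem 3.4(2)

Choose a small constant $\theta\le1/2$ and then a small constant $c_0$. Take $\kappa$ small enough in terms of both. Put $d'=d-1$ and $k=\lfloor c_0L\rfloor$, so that $1\le k\le r$ and $k<d'$.

**Step 1: Moment matching.** Let $b_i=\theta(1+i/k)$ for $0\le i\le k$. Expand in partial fractions:

$$f(\lambda)=\frac{M\kappa(1-\lambda)^k}{\prod_{i=0}^k(1+b_i\lambda)}=\sum_{i=0}^k\frac{f_i}{1+b_i\lambda},\qquad f_i=\frac{M\kappa(1+b_i)^k}{\prod_{j\ne i}(b_i-b_j)} .$$

Then $\sum_if_i=f(0)=M\kappa$. Since $\prod_{j\ne i}|b_i-b_j|=(\theta/k)^k\,i!\,(k-i)!$, we also have

$$\sum_i|f_i|\le M\kappa(4e/\theta)^k\le\theta .$$

Under $\pi_0$, let $\alpha_i=\max(-f_i,0)$. Under $\pi_1$, let $\alpha_i=\max(f_i,0)$. In both cases, let $K$ have unit diagonal and off-diagonal entry $-\sum_i\max(-f_i,0)$. For $(y,x)\in\mathbb R^2\times\mathbb R^{d'}$, define $\Omega$ by the quadratic form

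$$y^\top Ky+\|x\|^2+\sum_{i=0}^k\big(\sqrt{\alpha_i}\,(y_1+y_2)+g_i^\top x\big)^2 .$$

Thus $\omega_{12}=0$ under $\pi_0$ and $\omega_{12}=M\kappa$ under $\pi_1$.

Give $g=(g_0,\dots,g_k)$ the density proportional to $(\det\Omega)^{-r/2}$ with respect to $\bigotimes_iN(0,b_iI/d')$. This factor cancels the normalizing constant of the likelihood.

**Step 2: The mixture densities.** Write the data as $Y\in\mathbb R^{r\times2}$ and $\mathbf X\in\mathbb R^{r\times d'}$. Put $v=Y_1+Y_2$ and $\mathbf G=\mathbf X\mathbf X^\top/d'$. Integrating out $g_i$ gives the factor

$$\det(I+b_i\mathbf G)^{-1/2}\exp\{-\tfrac12\alpha_iv^\top(I+b_i\mathbf G)^{-1}v\}.$$

Hence $\log(p_0/p_1)$ equals $\frac12v^\top f(\mathbf G)v$ plus a constant. The constant cancels in the symmetrized Kullback–Leibler divergence. Since $|f(\lambda)|\le M\kappa|1-\lambda|^k$ for $\lambda\ge0$,

$$\mathrm{KL}(p_0,p_1)\le M\kappa\max_{j=0,1}\mathbb E_j\big[\|v\|^2\,\|\mathbf G-I\|^k\big].$$

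Given $g$, we have $\mathrm{Cov}(y)\preceq2I$ and $\mathrm{Cov}(x)\preceq I$. All but $k+1$ eigenvalues of $\mathrm{Cov}(x)$ equal one. Thus $\mathbf X\mathbf X^\top$ lies between standard Wishart matrices with $d'-k-1$ and $d'$ degrees of freedom.

For a standard $r\times r$ Wishart matrix with $N$ degrees of freedom, the square roots of the eigenvalues lie within $\sqrt r+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). So, outside an event of probability $4e^{-t^2/2}$,

$$\|\mathbf G-I\|\le2\Delta+\Delta^2,\qquad\Delta=(\sqrt r+\sqrt{k+1}+t)/\sqrt{d'} .$$

As $k\le r\le d$, integrating this tail gives $\mathbb E_j\|\mathbf G-I\|^{2k}\le(Cr/d)^k$. Also $\mathbb E_j\|v\|^4\le Cr^2$. By Cauchy–Schwarz,

$$\mathrm{KL}(p_0,p_1)\le C\kappa r\,(Cr/d)^{k/2}\le\epsilon:=r\sqrt\kappa\,(r/d)^{k/2}.$$

Jensen's inequality now gives $\int\sqrt{p_0p_1}\ge e^{-\epsilon/2}$.

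**Step 3: The eigenvalue constraint.** We always have $\Omega\succeq(1-\theta)I$. For the upper bound, condition on the data. The $g_i$ are then independent Gaussian vectors with covariance $(d'I/b_i+\mathbf X^\top\mathbf X)^{-1}\preceq2\theta I/d'$. Their means have norm at most $\frac12\sqrt{\alpha_ib_i/d'}\,\|v\|$.

Apply a chi-square tail bound to $\|v\|^2$, and a net argument to the centred Gaussian matrix. These give $\|g\|_{\mathrm{op}}\le C\sqrt\theta$ with probability at least $1-e^{-5d}$, where $C$ is absolute. On this event $\Omega\preceq(1+C'\theta)I$, so Assumption C holds when $\theta$ is small.

Conditioning both priors on this event lowers $\int\sqrt{p_0p_1}$ by at most $2e^{-5d/2}$. Since $L\le d$ and $k\le r\le d$, we have $e^{-d}\le\epsilon\le d$. Since $d\ge L$ is large,

$$e^{-\epsilon/2}-e^{-\epsilon}\ge\tfrac12\epsilon e^{-\epsilon}\ge\tfrac12e^{-2d}\ge2e^{-5d/2}.$$

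The conditioned priors therefore satisfy Lemma B.2 with this $\epsilon$. We conclude that

$$n^*\ge c\,\kappa^{-1/2}(d/r)^{k/2}\log p\ge(2d/r)^{cL}\log p. \qquad∎$$
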